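\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\cC}{\mathcal{C}}

\title{Worst-case limits of local back-off rules in unit disk CSMA/CA networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an ideal CSMA/CA network with a chordal conflict graph, a node can compute the back-off rate that achieves its target throughput from its own target and those of its neighbors. Several local approximations have been proposed for other graphs. We ask whether such rules become arbitrarily accurate at every node, uniformly in the network size, when the nodes may look more hops away.

The answer is no, already on induced subgraphs of the triangular lattice. For every $M$ there are constants $\varepsilon>0$ and $\rho<1$ and arbitrarily large such networks with two target vectors of load at most $\rho$ that differ at a single node. Any fixed rates that meet these two vectors within a two-sided relative error $\varepsilon$ at every node differ by a factor of at least $M$ at a node $n/(\log n)^{O(1)}$ hops away, where $n$ is the number of nodes. The constants $\varepsilon$ and $1-\rho$ are very small, but do not depend on $n$. For general conflict graphs we obtain the same bound on the number of hops at any positive load, with $\varepsilon$ and the maximum degree depending on the load.
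\end{abstract}

\section{Introduction}
The ideal model of a carrier-sense multiple access network with collision avoidance (CSMA/CA) consists of a conflict graph and one back-off rate per node \cite{boorstyn}. Every throughput vector in the interior of the capacity region is produced by exactly one vector of rates \cite{jiang,ven}. Van Houdt \cite{vh} gave a closed form for this vector on chordal conflict graphs. His formula is local: the rate of a node involves only the targets within one hop, however large the network and however high the load.

The same paper shows that exact one-hop locality fails on a ring of four nodes. It also proposes a one-hop approximation, the local chordal subgraph (LCS) rule, and tests it on random unit disk graphs. Later work improves the accuracy by taking more cliques or short cycles into account \cite{vh2,swamy}. This suggests that locality may survive in an approximate form. Given a load below capacity and a tolerance $\varepsilon$, is there a radius $r$, independent of the network size, such that rates computed from $r$-hop information bring every node within $\varepsilon$ of its target?

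For networks in the plane there are reasons to expect so. On a lattice, a constant radius suffices if only the average error matters, or if the nodes may alternate slowly between several rate vectors.

Our main result is that for fixed rates and a two-sided tolerance at every node, the radius must in the worst case be linear in the number of nodes, up to a polylogarithmic factor. This holds on planar unit disk graphs of maximum degree $4$, at a constant load below $1$ and for a small constant tolerance. It holds even if all nodes know the entire conflict graph. In our examples one node cannot estimate the rate it needs within a prescribed factor $M$ unless it learns the target of one particular remote node. Outside the class of unit disk graphs, the same bound on the radius holds at arbitrarily low load.

It is not enough to show that the exact rates depend on a remote target, because a rule could use its tolerance to choose very different rates. We therefore need networks in which approximately correct throughputs force approximately correct rates, and in which two remote nodes are nevertheless strongly correlated. We build them with a method from fault-tolerant quantum computation. A bit is carried across the network in an encoded form that survives local errors and is almost invisible to each of the nodes along the way.

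Section~\ref{sec:model} fixes the model and Section~\ref{sec:simple} treats two simple cases. The networks are constructed in Section~\ref{sec:build} and the main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:low} deals with low loads. Sections~\ref{sec:related} and~\ref{sec:concl} cover earlier work and open questions. Two technical proofs are given in the appendices.

\section{Model description}\label{sec:model}
Let $G$ be a conflict graph on $n$ nodes and let $\Omega\subset\{0,1\}^n$ consist of the indicator vectors of its independent sets. Under back-off rates $\vec\nu\ge0$, the state $\vec z\in\Omega$ has stationary probability
\[
\frac1Z\prod_i\nu_i^{z_i},\qquad Z=\sum_{\vec z\in\Omega}\prod_i\nu_i^{z_i}.
\]
The throughput $\theta_i(\vec\nu)$ is the probability that $z_i=1$. Let $\mathcal N_i^+$ consist of $i$ and its neighbors, and let $\psi_i(\vec\nu)$ be the probability that all of $\mathcal N_i^+$ is inactive. The product form gives
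\begin{equation}\label{eq:psi}
\theta_i(\vec\nu)=\nu_i\psi_i(\vec\nu),\qquad
\psi_i(\vec\nu)\ge\prod_{j\in\mathcal N_i^+}\frac1{1+\nu_j}.
\end{equation}
We use the known fact that $\vec\nu\mapsto\vec\theta(\vec\nu)$ is a bijection from $(0,\infty)^n$ onto the interior $\Gamma$ of $\mathrm{conv}(\Omega)$ \cite{jiang,ven}.

The \emph{load} of a target vector $\vec\theta$ is the least $\rho$ with $\vec\theta\in\rho\,\mathrm{conv}(\Omega)$. A rate vector $\vec\nu$ is \emph{$\varepsilon$-accurate} for $\vec\theta$ if
\[
|\theta_i(\vec\nu)-\theta_i|\le\varepsilon\theta_i\quad\text{for all } i.
\]
In an \emph{$r$-hop rule}, each node computes its rate from the targets of the nodes at most $r$ hops away. It may also use the whole graph, all positions and identifiers, shared random bits and unlimited computation. The formula and the LCS rule of \cite{vh} and the Bethe approximation of \cite{yun} are one-hop rules.

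A \emph{triangular network} is a finite induced subgraph of the triangular lattice with unit spacing. It is a planar unit disk graph and is $3$-colorable.

\section{Two simple cases}\label{sec:simple}
\subsection{Average error and alternating rates}
The standard shifting argument \cite{hochbaum} shows what local rules can do.

\begin{prop}\label{prop:shift}
For a triangular network, $\vec\theta\in\Gamma$ and an integer $q\ge3$, there are $q$ rate vectors, each computed by a $q^2$-hop rule, such that every node receives exactly its target under at least $q-2$ of them and is silent under the others.
\end{prop}
\begin{proof}
For the $k$-th vector, give rate $0$ to the nodes that have a lattice coordinate congruent to $k$ modulo $q$. The remaining components have fewer than $q^2$ nodes. The restriction of $\vec\theta$ to a component is achievable there, so its nodes can compute the exact rates.
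\end{proof}

For a random $k$, the expected average relative error is at most $2/q$. Time sharing among the $q$ stationary regimes gives a relative error of at most $2/q$ at every node.

\subsection{A path of three nodes and a ring of five}
On a path $a,v,a'$ with targets $\beta,s,\beta'$, the formula for trees \cite{yun,vh} reads
\begin{equation}\label{eq:path}
\begin{gathered}
\nu_a=\frac{\beta}{1-\beta-s},\qquad
\nu_{a'}=\frac{\beta'}{1-\beta'-s},\\
\nu_v=\frac{s(1-s)}{(1-\beta-s)(1-\beta'-s)}.
\end{gathered}
\end{equation}
The end nodes are independent given that $v$ is inactive, so
\begin{equation}\label{eq:01}
P(z_a=0,z_{a'}=1)=\frac{\beta'(1-\beta-s)}{1-s}.
\end{equation}

The following informal picture guides the construction. Close the path into a ring $u,a,v,a',a''$, where $u$ has a very small target and $a''$ is almost always in the opposite state to $a'$. Then $\psi_u$ is close to \eqref{eq:01}. For $\beta=\beta'=1/2$, this gives
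\[
\nu_u\approx\theta_u\,\frac{4(1-s)}{1-2s},
\]
which is very sensitive to the target $s$ of $v$. Stretching the two sides of the ring into long paths destroys the effect, since correlations decay geometrically along a path with bounded rates. We replace each side by an error-detecting circuit instead.

\section{Construction of the networks}\label{sec:build}
Throughout, $O(\cdot)$ hides absolute constants.

\subsection{Circuits}
A \emph{circuit} is a finite set of cells of the square grid. A cell has ports on some of its four sides. Each port faces a port of the adjacent cell, and the two form a \emph{wire}. Two cells are \emph{terminals}, each with a top and a bottom port. Every other cell is a \emph{gate}, which constrains the bits at its ports in one of three ways:
\begin{itemize}
\item a \emph{copy} has one, two or three ports, with equal bits;
\item a \emph{parity} has three ports, whose bits sum to $0$ modulo $2$;
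\item a \emph{crossing} has four ports, with equal bits on opposite sides.
\end{itemize}
The solutions of each gate form a vector space over $\mathbb F_2$.

A \emph{tensor assignment} gives each wire a finite index set containing $0$ and $1$, and each cell a complex tensor with one index per port. Its value $\Val$ is the sum, over all indices, of the product of the tensors. The \emph{ideal} tensor $T_g^*$ of a gate $g$ equals $1$ on the solutions of $g$ and $0$ elsewhere. The \emph{noise} of an assignment is the maximum of $\|T_g-T_g^*\|$ over the gates, where $\|\cdot\|$ is the Euclidean norm of the array of entries. Terminal tensors are unrestricted. For terminal tensors $U,V$, we write $[U]$ for the $2\times2$ part with indices in $\{0,1\}$, padded with zeros as needed, and
\[
\langle U,V\rangle=\sum_{x,y\in\{0,1\}}U(x,y)V(x,y).
\]

\subsection{Encoding a circuit}
We use the planar surface code of distance $7$ \cite{bravyi}, described in classical terms. Take a grid graph with $6$ rows and $7$ columns. Add one pole adjacent to the whole top row and another adjacent to the whole bottom row. This plane graph has $m=85$ edges, and a \emph{word} is an element of $\mathbb F_2^m$.

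A word is an edge cut if and only if it has even weight on each of the $42$ bounded faces. The \emph{value} of a cut is $1$ if it separates the poles and $0$ otherwise. It equals the parity of the cut along any path between the poles. The cuts of value $0$ are spanned by the stars of the $42$ grid vertices. Each face and each star has three or four edges. The seven columns are edge-disjoint, and so are the seven layers of vertical edges. Hence:
\begin{itemize}
\item[(P)] Any set of at most six edges is avoided by some path between the poles and by some cut of value $1$.
\end{itemize}

Consider the space of complex functions on words. For a face $f$, let $Q_f$ multiply by the indicator of even weight on $f$. For a grid vertex $p$, let $R_p$ average a function with its translate by the star of $p$. These are commuting orthogonal projections. Their product is $\Pi=JJ^{\mathsf T}$, where the two columns of $J$ are the normalized indicators of the cuts of value $0$ and of value $1$.

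Each of these projections is implemented by a \emph{stage}, a rectangle of cells traversed by $m$ lines, one per coordinate. A line is a chain of two-port copies and crossings. For $Q_f$, the lines of $f$ are tapped by copies, and one or two parity gates force the taps to sum to $0$. For $R_p$, a free bit is distributed by copies and added by parity gates to the lines of the star. With ideal tensors, a stage acts as $Q_f$ or $2R_p$. A \emph{round} consists of all $84$ stages in series, and an \emph{arm} consists of two rounds in series.

The \emph{encoding} of a circuit replaces every wire by $m$ parallel wires and every cell by a \emph{block} of $b\times b$ positions:
\begin{itemize}
\item The block of a gate $g$ has one arm for each port. The inner ends of the arms meet in a \emph{core}, which imposes the constraint of $g$ on each of the $m$ coordinates separately.
\item The block of a terminal contains the terminal cell itself. Above it lie an arm and a decoder. The decoder sums the lines of a fixed path between the poles, feeds the sum to the top port of the terminal, and ends the other lines in one-port copies. A second arm and decoder lie below it. The two halves meet only at the terminal cell.
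\end{itemize}
Stages, cores and decoders occupy disjoint regions, which together contain all gates of the block. Inside a region the lines are routed in any way, using crossings where needed. There are finitely many kinds of cells, so one constant $b\ge2$ suffices.

The next lemma says that encoding squares the noise. Its proof is in Appendix~\ref{apx:step}.

\begin{lemma}\label{lem:step}
There is an absolute constant $C_0\ge1$ with the following property. An assignment on the encoding of a circuit $\cC$, with value $\Val$ and noise at most $\eta\le1/(2C_0)$, determines an assignment on $\cC$, with value $\Val'$ and noise at most $C_0\eta^2$, such that
\[
\Val=\kappa\,\Val'\prod_{g}(1+c_g),\qquad |c_g|\le C_0\eta .
\]
Here $g$ runs over the gates of $\cC$, and $\kappa>0$ depends only on $\cC$. A terminal tensor $T$ becomes $\mathcal LT$, where $\mathcal L$ is linear and
\[
\|\mathcal LT-[T]\|\le C_0\eta\|T\|.
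\]
The number $c_g$, the new tensor of $g$ and the map $\mathcal L$ are holomorphic functions of the gate tensors in the corresponding block and the adjacent blocks. They do not depend on the terminal tensors.
\end{lemma}

Fix an integer $L\ge4$ and put $K=\lceil\log_2\log_2L\rceil$. Let $\cC_K$ consist of the boundary cells of a rectangle with $3$ rows and $L+2$ columns. The middle cells of the short sides are the terminals, and all other cells are two-port copies. For $k=K-1,\ldots,0$, let $\cC_k$ be the encoding of $\cC_{k+1}$.

Take an assignment on $\cC_0$ with noise at most $\eta_0$, and assume that
\[
\gamma:=2C_0\eta_0\le2^{-6}.
\]
Put $\zeta_k=\gamma^{2^k}$. Repeated use of Lemma~\ref{lem:step} gives assignments on all the $\cC_k$, with values $\Val_k$, terminal tensors $U_k,V_k$, and noise at most $\eta_k=(\gamma/2)^{2^k}/C_0$. Moreover,
\begin{equation}\label{eq:factor}
\Val_0=\mathrm{const}\cdot\Val_K\prod_{l=1}^K\prod_{g\in\cC_l}(1+c_g),
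\end{equation}
where $|c_g|\le\zeta_{l-1}$ for $g\in\cC_l$.

Since $\sum_{l\ge k}\zeta_l\le2\zeta_k$, we have $\|U_k\|\le2\|U_0\|$ and $[U_K]=[U_k]+O(\zeta_k\|U_0\|)$, and likewise for $V$. Each side of $\cC_K$ is a product of $L+2$ matrices within $\eta_K$ of the zero-padded $2\times2$ identity. As $L\le2^{2^K}$, we have $L\eta_K\le\zeta_K$. Therefore, for $0\le k\le K$,
\begin{equation}\label{eq:top}
\Val_K=\langle U_k,V_k\rangle+O(\zeta_k\|U_0\|\|V_0\|).
\end{equation}

\subsection{From circuits to conflict graphs}
We replace each cell of $\cC_0$ by a small node-weighted graph, its \emph{gadget}. A gadget has a node for each port, shared with the adjacent gadget. Gadgets are assembled from two kinds of pieces, and weights add where pieces share a node.

A \emph{link} is a path in which every edge contributes weight $1$ to both of its ends. An independent set has maximum weight exactly when it contains one end of every edge. Thus a link of even length copies a bit and a link of odd length negates it.

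A \emph{sun} consists of the six nodes of a lattice triangle of side $2$, with weight $1$ on the corners and weight $2$ on the midpoints. Its maximum weight is $3$. This is attained by the three corners, and by each corner together with the opposite midpoint. So a sun forces an odd number of its corners to be active.

The gadgets are as follows.
\begin{itemize}
\item A copy is a node joined to the ports by even links.
\item A parity is a sun whose corners are joined to the ports by odd links.
\item A crossing is the usual planar arrangement of three copies and three parities \cite{mccoll}. From $x$ and $y$ it forms $x+y$, and then $x+(x+y)=y$ on the side of $x$ and $y+(x+y)=x$ on the side of $y$.
\item The two terminal gadgets contain nodes $u$ and $v$, respectively, which carry no weight. Each $t\in\{u,v\}$ has exactly two neighbors $a_t$ and $a_t'$, which are joined by links to the top and the bottom port. The link of $a_u'$ is odd and the other three are even.
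\end{itemize}
Let $W_g$ be the number of link edges of a gadget plus three times its number of suns. No independent set of the gadget has weight above $W_g$. For a gate, those of weight $W_g$ correspond one-to-one to its solutions.

All gadgets can be drawn as induced subgraphs of the lattice. Shear the grid so that the cells become large lattice rhombi, with port nodes at the midpoints of the sides. Every gadget is planar, with its ports in the correct cyclic order. Three links can leave a single node, or the corners of a sun, in directions $120^\circ$ apart. In a large enough rhombus they can then follow a plane drawing as induced paths that keep away from each other and, apart from a straight approach to a port, from the boundary. To change the parity of a link, replace four straight steps $e,e,e,e$ by $e,e',e,e-e',e$, where the unit vector $e'$ makes an angle of $60^\circ$ with $e$. One size of rhombus serves all gadgets.

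We obtain a triangular network $G_L$ of maximum degree $4$ with
\begin{equation}\label{eq:size}
O(Lb^{2K})=O\big(L(\log L)^\alpha\big),\qquad \alpha=2\log_2b,
\end{equation}
nodes. Node $u$ is at Euclidean distance at least $L$ from $v$, $a_v$ and $a_v'$, and hence at least $L$ hops from them. Encoding never connects the two sides of $\cC_K$. So the nodes other than $u$ and $v$ split into sets $X\ni a_u,a_v$ and $Y\ni a_u',a_v'$ with no edge between them.

Let $w_i\in\{1,2,3\}$ be the total weight of a node $i\notin\{u,v\}$. For a large number $\Lambda$, define
\[
\nu_i^0=\Lambda^{w_i},\qquad \nu_u^0=\nu_v^0=0 .
\]
More generally, consider the rates $\Lambda^{w_i}e^{h_i}$ with complex $|h_i|\le1$. Give each gadget its own part of the weight of a port node, and half of the corresponding $h_i$. Define the tensor of a cell as $\Lambda^{-W_g}$ times the normalizing constant of its gadget with the port states prescribed. This is an assignment on $\cC_0$ with
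\begin{equation}\label{eq:noise}
Z=\Lambda^{\sum_gW_g}\Val_0,\qquad \eta_0=O(1/\Lambda+\|\vec h\|_\infty).
\end{equation}
Changing the rates of $u$, $v$ or their neighbors affects only the terminal tensors. The same holds for prescribing the states of these nodes.

\section{A lower bound for triangular networks}\label{sec:main}
\subsection{Dependence on a remote target}

\begin{lemma}\label{lem:wire}
Under $\vec\nu^{\,0}$, for all $x,y\in\{0,1\}$ and uniformly in $L$,
\[
P\big(z_{a_u}=z_{a_v}=x,\ 1-z_{a_u'}=z_{a_v'}=y\big)=\tfrac14+O(1/\Lambda).
\]
\end{lemma}
\begin{proof}
All four entries of $U_0$ and of $V_0$ equal $1+O(1/\Lambda)$. Prescribing the four states turns each of these tensors into the indicator of $(x,y)$, up to $O(1/\Lambda)$. The factors $1+c_g$ in \eqref{eq:factor} do not change, so the probability is a ratio of two values of $\Val_K$. By \eqref{eq:top} with $k=0$, these values are $1+O(1/\Lambda)$ and $4+O(1/\Lambda)$.
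\end{proof}

From now on fix $M\ge1$, and take $\Lambda$ large enough in terms of $M$ for the next two proofs. The letters $c$ and $C$ denote positive constants that may depend on $M$ and $\Lambda$, but never on $L$. Put
\[
s_1=\frac14,\qquad s_2=\frac12-\frac1{100M}.
\]
Let $\beta$ and $\beta'$ be the throughputs of $a_v$ and $a_v'$ under $\vec\nu^{\,0}$. Both equal $1/2+O(1/\Lambda)$. For $s\in\{s_1,s_2\}$, obtain $\vec\nu^{\,s}$ from $\vec\nu^{\,0}$ by giving $v$ the rate in \eqref{eq:path} and multiplying the rates of $a_v$ and $a_v'$ by
\[
\frac{1-\beta}{1-\beta-s}\quad\text{and}\quad\frac{1-\beta'}{1-\beta'-s}.
\]
These factors lie in $[1,200M]$, and $1\le\nu_v^s\le(200M)^2$. Thus $\nu_u^s=0$ and all other rates lie in $[1,C]$. Write $\vec\theta^{\,s}=\vec\theta(\vec\nu^{\,s})$.

\begin{lemma}\label{lem:two}
The vectors $\vec\theta^{\,s_1}$ and $\vec\theta^{\,s_2}$ differ only at $v$, and
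\[
\psi_u(\vec\nu^{\,s_1})\ge2M\psi_u(\vec\nu^{\,s_2}).
\]
\end{lemma}
\begin{proof}
Sum the product form over all nodes except $a_v,v,a_v'$. Since there is no edge between $X$ and $Y$, what remains is a path of three nodes with the rates \eqref{eq:path}. Hence these nodes have throughputs $\beta,s,\beta'$.

The conditional law of $X$ given $z_{a_v}$ is the same under $\vec\nu^{\,s}$ as under $\vec\nu^{\,0}$. As the law of $z_{a_v}$ is also the same, so is the law of $X$. The same applies to $Y$, which proves the first claim.

It also shows that $z_{a_u}=z_{a_v}$ and $z_{a_u'}=1-z_{a_v'}$ still hold with probability $1-O(1/\Lambda)$. By \eqref{eq:01},
\[
\psi_u(\vec\nu^{\,s})=\frac{1-2s}{4(1-s)}+O(1/\Lambda).
\]
The main term is $1/6$ for $s_1$ and at most $1/(100M)$ for $s_2$.
\end{proof}

\subsection{Accurate throughputs force accurate rates}
Fix $s\in\{s_1,s_2\}$ and parametrize the rates near $\vec\nu^{\,s}$ by
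\[
\nu_i=\nu_i^se^{h_i}\quad(i\ne u),\qquad \nu_u=h_u .
\]
Let $|i-j|$ be the Euclidean distance between two nodes, let $\delta_i$ be the Euclidean distance from $i$ to $\{u,v\}$, and put
\[
d(i,j)=\min(|i-j|,\ \delta_i+\delta_j).
\]
This is the pseudometric obtained by identifying $u$ with $v$. A ball of radius $R$ contains $O((1+R)^2)$ nodes. The next lemma shows that correlations decay in $d$.

\begin{lemma}\label{lem:decay}
There is a $\tau>0$, independent of $L$, such that $\Phi=\log Z$ is holomorphic on a neighborhood of the complex polydisc $\|\vec h\|_\infty\le\tau$, and on this polydisc
\[
|\partial_i\Phi|\le C,\qquad
|\partial_i\partial_j\Phi|\le C(1+d(i,j))^{-5}.
\]
\end{lemma}
\begin{proof}
We work on $\|\vec h\|_\infty<2\tau$. There $\|U_0\|=O(1)$ and $\|V_0\|=O(M^2)$. At $\vec h=0$ all entries of both tensors are at least $1$, so $\mathrm{Re}\langle U_0,V_0\rangle\ge4-O(M^2\tau)$. By \eqref{eq:top} and \eqref{eq:noise}, we can take $1/\Lambda$ and $\tau$ so small in terms of $M$ that $\gamma\le2^{-6}$ and that $\Val_K$ and all the $\langle U_k,V_k\rangle$ have real part at least $2$. With principal logarithms, \eqref{eq:factor} becomes
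\begin{equation}\label{eq:sum}
\Phi=\mathrm{const}+\log\Val_K+\sum_{l=1}^K\sum_{g\in\cC_l}\log(1+c_g).
\end{equation}

A cell of $\cC_l$ covers a region of diameter $O(b^l)$. By Lemma~\ref{lem:step} and induction, its tensor and its number $c_g$ depend only on the $h_i$ of nodes within distance $O(b^l)$ of that region. So a given $h_i$ occurs in $O(1)$ terms of each level $l$ in \eqref{eq:sum}, and these have size $O(\zeta_{l-1})$. Also $|\log\Val_K|\le C$. The terms that involve $h_i$ thus have a bounded sum, and Cauchy's estimate bounds $\partial_i\Phi$ and $\partial_i\partial_j\Phi$ by $C$.

It remains to consider $D=d(i,j)>C_1$, where $C_1$ is a large absolute constant. Let $k\le K$ be maximal with $D>C_1b^k$. No term of level $l\le k$ involves both $h_i$ and $h_j$. One of the two nodes is at distance at least $D/2$ from $\{u,v\}$, so $\langle U_k,V_k\rangle$ does not involve both either. Hence $\partial_i\partial_j\Phi$ is the mixed derivative of
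\[
\log\Val_K-\log\langle U_k,V_k\rangle+\sum_{l>k}\ \sideset{}{'}\sum_{g\in\cC_l}\log(1+c_g),
\]
where the prime keeps only the terms that involve $h_i$. By \eqref{eq:top}, this function is at most $C\zeta_k$ in absolute value. Cauchy's estimate gives $|\partial_i\partial_j\Phi|\le C\zeta_k$.

If $k<K$, then $D\le C_1b^{k+1}$. If $k=K$, then $D=O(Lb^K)$. In both cases $D=O(2^{2^k}b^k)$. Since $\gamma\le2^{-6}$,
\[
\zeta_kD^5=O\big(2^{-2^k}b^{5k}\big)=O(1).\qedhere
\]
\end{proof}

The following consequence is proved in Appendix~\ref{apx:inverse}.

\begin{lemma}\label{lem:inverse}
There is a $\sigma\in(0,0.1)$, independent of $L$, such that every real vector $\vec\theta$ with $\theta_u>0$ and $\|\vec\theta-\vec\theta^{\,s}\|_\infty\le\sigma$ lies in $\Gamma$. The rate vector $\vec\nu$ that achieves it has entries at most $C$ and satisfies
\[
0.9\le\psi_u(\vec\nu)/\psi_u(\vec\nu^{\,s})\le1.1 .
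\]
\end{lemma}

\subsection{Main result}

\begin{theorem}\label{th:main}
There is an absolute constant $\alpha$, and for every $M\ge1$ there are $\varepsilon>0$ and $\rho<1$, such that the following holds for all integers $L\ge4$. There is a triangular network with maximum degree $4$ and $O(L(\log L)^\alpha)$ nodes, with two nodes $u,v$ at least $L$ hops apart and two target vectors $\vec\theta,\vec\theta'\in\Gamma$, such that:
\begin{enumerate}
\item $\vec\theta$ and $\vec\theta'$ differ only at $v$, have load at most $\rho$, and have all entries at least $\varepsilon$;
\item if $\vec\nu$ is $\varepsilon$-accurate for $\vec\theta$ and $\vec\nu'$ is $\varepsilon$-accurate for $\vec\theta'$, then $\nu_u'\ge M\nu_u>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use $G_L$, whose size is given by \eqref{eq:size}. Obtain $\vec\theta$ and $\vec\theta'$ from $\vec\theta^{\,s_1}$ and $\vec\theta^{\,s_2}$ by raising the entry of $u$ from $0$ to $t=\sigma/2$. They differ only at $v$ by Lemma~\ref{lem:two} and lie in $\Gamma$ by Lemma~\ref{lem:inverse}. By \eqref{eq:psi}, their entries are at least some $c>0$. Put $\varepsilon=\min(c,\sigma/2)$.

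The rates that achieve $\vec\theta$ are bounded, so by \eqref{eq:psi} they satisfy $\psi_i\ge c'$ for all $i$, with $c'>0$ independent of $L$. Draw a state from their stationary law and choose one of the three color classes at random. Activate every inactive node of that class that has no active neighbor. The result lies in $\Omega$ and contains $i$ with probability at least $\theta_i+c'/3\ge(1+c'/3)\theta_i$. As $\mathrm{conv}(\Omega)$ is down-closed, $\vec\theta$ has load at most $\rho=(1+c'/3)^{-1}$. The same argument applies to $\vec\theta'$.

Let $\vec\nu$ and $\vec\nu'$ be $\varepsilon$-accurate. Then they are positive, and their throughput vectors are within $\sigma$ of $\vec\theta^{\,s_1}$ and $\vec\theta^{\,s_2}$, respectively. By uniqueness of the rates, Lemma~\ref{lem:inverse} applies to both. With \eqref{eq:psi} and Lemma~\ref{lem:two},
\[
\frac{\nu_u'}{\nu_u}
=\frac{\theta_u(\vec\nu')}{\theta_u(\vec\nu)}\cdot\frac{\psi_u(\vec\nu)}{\psi_u(\vec\nu')}
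\ge\Big(\frac{0.9}{1.1}\Big)^2\,2M\ge M.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:radius}
There are absolute constants $\varepsilon>0$ and $\rho<1$ with the following property. Suppose that an $r$-hop rule is $\varepsilon$-accurate with probability greater than $1/2$ for every triangular network with at most $n$ nodes and every positive target vector of load at most $\rho$. Then $r=\Omega(n/(\log n)^\alpha)$.
\end{corollary}
\begin{proof}
Take $M=2$ and $L=\Omega(n/(\log n)^\alpha)$ such that $G_L$ has at most $n$ nodes. If $r<L$, run the rule on $\vec\theta$ and on $\vec\theta'$ with the same random bits. Node $u$ chooses the same rate in both runs, so at most one of them is $\varepsilon$-accurate.
\end{proof}

\noindent{\bf Remarks.}

1) Radius $n$ always suffices, so the corollary is tight up to a polylogarithmic factor. Its proof restricts only node $u$, and only by withholding the single number $\theta_v$.

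2) Since the targets are bounded below, the same statements hold for absolute errors, with tolerance $\varepsilon^2$.

3) The conflict graph itself need not be irregular. Place $G_L$ in a complete parallelogram of the lattice with $O(L(\log L)^\alpha)$ nodes, and give the added nodes positive targets with a small sum $\xi$. Under $(\varepsilon/2)$-accurate rates, the added nodes are all inactive with probability at least $1-2\xi$. Conditioning on this event yields the network $G_L$ and changes each throughput by at most $2\xi$. For small $\xi$ the restricted rates are therefore $\varepsilon$-accurate on $G_L$, and the load is at most $\rho+\xi<1$. So Corollary~\ref{cor:radius} also holds, with other constants, for complete lattice parallelograms.

\section{Arbitrarily low loads}\label{sec:low}
The load in Theorem~\ref{th:main} is close to $1$. If the conflict graph need not be a unit disk graph, no bound on the load restores locality.

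\begin{theorem}\label{th:low}
For all $M\ge1$ and $\rho\in(0,1)$ there are an integer $q$ and an $\varepsilon>0$ such that the following holds for all integers $L\ge4$. There is a conflict graph with maximum degree at most $4q$ and $O(qL(\log L)^\alpha)$ nodes, with a node $u$ and two target vectors $\vec\theta,\vec\theta'\in\Gamma$ of load at most $\rho$. These vectors agree at all nodes fewer than $L$ hops from $u$, and they satisfy statement 2) of Theorem~\ref{th:main}.
\end{theorem}
\begin{proof}
Replace each node $i\ne u$ of $G_L$ by $q$ pairwise nonadjacent copies. Two nodes of the new graph are adjacent if their originals are. The graph remains $3$-colorable. Give each copy of $i$ the rate $\lambda_i^s$ defined by
\[
(1+\lambda_i^s)^q=1+\nu_i^s,
\]
and choose $q$, independently of $L$, so that all $\lambda_i^s\le\rho/3$. Constants may now depend on $\rho$.

Call $i$ active when one of its copies is active. Then the activity pattern has the stationary law of $G_L$ under $\vec\nu^{\,s}$, so $\psi_u$ is unchanged. A copy of $i$ has throughput
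\[
\theta_i^s\,\lambda_i^s(1+\lambda_i^s)^{q-1}/\nu_i^s .
\]
This is the same for $s_1$ and $s_2$ unless $i\in\{v,a_v,a_v'\}$. It is at most $\lambda_i^s\le\rho/3$ by \eqref{eq:psi}.

If the copies of $i$ have rates $\lambda_i^se^{h_{i,1}},\ldots,\lambda_i^se^{h_{i,q}}$, the normalizing constant is that of $G_L$ at
\[
h_i=\log\frac{\prod_{k=1}^q(1+\lambda_i^se^{h_{i,k}})-1}{\nu_i^s}.
\]
The $\lambda_i^s$ are bounded above and away from zero. So on a polydisc of constant radius this substitution is holomorphic, has bounded derivatives and satisfies $|h_i|\le\tau$. By the chain rule, Lemma~\ref{lem:decay} holds for the new graph, with each copy placed at the position of its original. The other properties listed at the start of Appendix~\ref{apx:inverse} hold as well, and hence so does Lemma~\ref{lem:inverse}.

Now follow the proof of Theorem~\ref{th:main} with $t=\min(\sigma/2,\rho/3)$. All targets are at most $\rho/3$, so the $3$-coloring shows that the load is at most $\rho$.
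\end{proof}

\section{Related work}\label{sec:related}
The product form is due to \cite{boorstyn}, and the existence and uniqueness of the rates to \cite{jiang,ven}. Exact local formulas were found for trees in \cite{yun} and for chordal graphs in \cite{vh}. The four-node ring of \cite{vh}, in which a rate depends on the target of a non-neighbor, is the starting point of our construction. Approximations for general graphs based on belief propagation and on region-based free energies appear in \cite{kai,vh2,swamy}. We know of no earlier lower bound on the radius that such approximations need on geometric graphs. The adaptive algorithm of \cite{jiang} adjusts the rates from measured throughputs. It is not an $r$-hop rule, and our bounds do not apply to it.

In statistical mechanics, the problem is to recover the activities of a hard-core gas from its densities. At sufficiently low density this can be done by a convergent series \cite{jkt}. Recovering parameters from marginals to high precision is computationally hard in general \cite{bgs,montanari}. Those results concern running time, whereas ours allow unlimited computation. Feng, Sun and Yin \cite{feng} proved that distributed sampling from the hard-core model in the non-uniqueness regime needs a radius proportional to the diameter. There the activities are given. In our problem the algorithm chooses them, which is why Lemma~\ref{lem:inverse} is needed.

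The tools of Section~\ref{sec:build} come from other fields. Recursive encoding with geometrically local gates is the basis of threshold theorems for quantum computation \cite{ab,gottesman}, and a version with error detection and postselection is given in \cite{agp}. Aharonov \cite{aharonov} used fault tolerance to obtain long-range entanglement in noisy circuits. Step~1 of Appendix~\ref{apx:step} is an instance of the Knill--Laflamme condition \cite{kl}. Step~3 adapts the norm estimates and the change of basis that Kennedy and Rychkov \cite{kr} use for tensor renormalization at high temperature. Gadgets that express logical constraints by weighted independent sets of unit disk graphs can be found in \cite{nguyen}. The matrix estimate in Appendix~\ref{apx:inverse} is a standard weighted-norm argument, related to \cite{jaffard}.

Classical models whose order survives both thermal noise and local perturbations have been studied in their own right, notably lattice gauge theories \cite{pmh,xun}. The title of the recent preprint \cite{thorngren} announces such a model in two dimensions. We have not compared its construction with ours, and we claim no priority for that phenomenon. Our contribution concerns the inverse problem: a hard-core model can have a uniformly well-conditioned map from throughputs to rates that is nevertheless far from local.

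\section{Conclusions}\label{sec:concl}
On chordal conflict graphs, one hop of information determines the back-off rates exactly. On induced subgraphs of the triangular lattice, at a fixed load below capacity, a small constant two-sided error at every node can require information from $n/(\log n)^{O(1)}$ hops away. No refinement of the LCS or free energy approximations with a bounded radius can therefore reach arbitrary accuracy on all unit disk graphs.

These are worst-case statements, and the tolerance that the proof yields is far below the errors seen in simulations. Three questions remain open. The first is the size of the smallest worst-case error that a constant radius can achieve. The second is whether the bound persists when nodes may exceed their targets by any amount. The third is what happens on the square lattice, where our parity gadget is not available.

\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{apx:step}
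By the Cauchy--Schwarz inequality, contracting two tensors along their common indices gives a tensor whose norm is at most the product of their norms. A block has at most $b^2$ cells, so all the estimates below are independent of the sizes of the index sets.

Consider the block of a gate $g$ with $k$ ports. Contract its internal wires and merge the $m$ indices at each port into one. This gives a tensor $B$ with $k$ indices. Each merged index set contains the words, and we extend $J$ and $\Pi$ to it by zeros. Put $\bar T=J^{\otimes k}T_g^*$. For a cell $e$ of the block, let $B_e$ be the contraction with $T_e-T_e^*$ at $e$ and ideal tensors elsewhere. If $B^*$ denotes the ideal contraction, then
\[
B=B^*+\sum_eB_e+O(\eta^2),\qquad \|B_e\|=O(\eta).
\]

\emph{Step 1: $\Pi^{\otimes k}B_e$ is a multiple of $\bar T$.}
We show that $N=(J^{\mathsf T})^{\otimes k}B_e$ is a multiple of $T_g^*$. In this contraction every wire meets an ideal tensor or $J$, so only the indices $0$ and $1$ contribute. Up to a constant factor, $N(x_1,\ldots,x_k)$ is a sum over the words at the ends of all stages, where the outer word of arm $p$ is a cut of value $x_p$. The summand is a product of one factor for each stage and one for the core.

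All these factors are ideal, except that of the region containing $e$. Let $S$ consist of the at most two coordinates whose lines pass through $e$ and, if the region is a stage, the at most four coordinates on which it acts. The exceptional factor is a function of the coordinates in $S$, times the ideal constraint on every other coordinate. For a stage, this constraint says that the coordinate passes unchanged. By (P), there are a path $\pi$ between the poles and a cut $w$ of value $1$ that both avoid $S$.

No stage changes the parity of a word along $\pi$. Indeed, stars are even on $\pi$, and the exceptional stage changes only coordinates in $S$. The core imposes the linear constraint of $g$ on every coordinate of $\pi$, and hence on these parities. At the outer ends the parities equal the $x_p$. Thus $N$ vanishes outside the solutions of $g$.

Now let $y$ be a solution of $g$, and add $y_pw$ to all the words in arm $p$, for every $p$. This is a bijection of the terms that preserves every factor, because $w$ is even on all faces and vanishes on $S$. So $N(x+y)=N(x)$, and $N$ is constant on the solutions. This completes Step~1.

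The same argument applies to $B^*$. This tensor is nonnegative, nonzero and fixed by $\Pi^{\otimes k}$. Hence $B^*=\kappa_g\bar T$, where $\kappa_g>0$ depends only on the kind of cell.

\emph{Step 2: the form of the first-order terms.}
If $e$ is not in the outer round of an arm, then every arm ends in an ideal round, and $B_e=\Pi^{\otimes k}B_e$.

Suppose that $e$ is in the outer round of arm $p$. Without that round, the block is ideal and each arm still ends in a complete round, so it contracts to a multiple of $\bar T$. Therefore $B_e=F^{(p)}\bar T$ for a matrix $F$ of norm $O(\eta)$, where the superscript means that $F$ acts on index $p$. It follows that
\[
B_e-\Pi^{\otimes k}B_e=\big((I-\Pi)F\Pi\big)^{(p)}\bar T .
\]
Summing over $e$ and using Step~1, we obtain
\begin{equation}\label{eq:block}
B=\kappa_g(1+c_g)\Big(\bar T+\sum_pE_p^{(p)}\bar T+O(\eta^2)\Big).
\end{equation}
Here $c_g$ and the matrices $E_p$ are $O(\eta)$ and linear in the differences $T_e-T_e^*$, and
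\[
E_p=(I-\Pi)E_p\Pi .
\]
In particular, $E_p^2=0$ and $E_p^{\mathsf T}\Pi=0$.

The block of a terminal with tensor $T$ contracts to a linear function of $T$. With ideal gates, the arms project onto the cuts and the decoders read their values. So the block contracts to a positive constant times
\[
(J\otimes J)[T]+O(\eta\|T\|).
\]
For its two ports we set $E_p=0$.

\emph{Step 3: removing the first-order terms.}
For every wire of $\cC$, joining ports $p$ and $p'$, apply
\[
A_p=(I+E_{p'}^{\mathsf T})(I-E_p),\qquad
A_{p'}=(I-E_{p'})(I+E_p^{\mathsf T})
\]
to the two corresponding indices. Since $E_p^2=E_{p'}^2=0$, we have $A_p^{\mathsf T}A_{p'}=I$, so the value is unchanged. Moreover,
\[
A_p\Pi=(I-E_p)\Pi+O(\eta^2),
\]
and the same holds for $p'$. These matrices therefore cancel the sum in \eqref{eq:block} and turn the bracket into $\bar T+O(\eta^2)$. They change a terminal block by $O(\eta\|T\|)$.

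Finally, remove the scalar factors. At both ends of each wire, apply one fixed real orthogonal matrix that maps the columns of $J$ to the basis vectors with indices $0$ and $1$. This preserves the value and all norms. It turns $\bar T$ into $T_g^*$ and $(J\otimes J)[T]$ into $[T]$. Every operation on a block is holomorphic and uses only the gate tensors of that block and the adjacent ones. Taking $C_0$ large enough proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:inverse}}\label{apx:inverse}
We use only the bounds of Lemma~\ref{lem:decay} and the following properties. The graph has bounded degree and is $3$-colorable. A $d$-ball of radius $R$ has at most $C(1+R)^2$ nodes. At $\vec h=0$, the rate of $u$ is $0$ and all other rates lie in $[c,C]$.

The throughput map $\Theta(\vec h)$ is given by $\Theta_i=\partial_i\Phi$ for $i\ne u$ and $\Theta_u=h_u\partial_u\Phi$, where $\partial_u\Phi=\psi_u$. With $u$ listed last,
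\[
D\Theta(0)=\begin{pmatrix}\Sigma&\vec f\\0&\psi_u\end{pmatrix}.
\]
Here $\Sigma$ is the covariance matrix of $(z_i)_{i\ne u}$, $\|\vec f\|_\infty\le C$, and $\psi_u\ge c$ by \eqref{eq:psi}. We first show that $D\Theta(0)^{-1}$ is bounded in the maximum norm.

Given the states outside a color class $A$, the nodes of $A$ are independent. Node $i$ has no active neighbor with probability $(1+\nu_i)\psi_i$, and in that case its conditional variance is $\nu_i/(1+\nu_i)^2$. Hence, for real $\vec x$,
\[
\vec x^{\mathsf T}\Sigma\vec x\ge\sum_{i\in A\setminus\{u\}}\frac{\nu_i\psi_i}{1+\nu_i}\,x_i^2 .
\]
Averaging over the three classes shows that the least eigenvalue of $\Sigma$ is at least a constant $\mu>0$.

Fix a node $o\ne u$ and $R\ge1$. Let $W$ be the diagonal matrix with entries $\omega_j=(1+d(o,j)/R)^2$. The triangle inequality gives
\[
|\omega_i/\omega_j-1|\le(1+d(i,j))^2/R .
\]
By Lemma~\ref{lem:decay}, the entries of $W\Sigma W^{-1}-\Sigma$ are at most $CR^{-1}(1+d(i,j))^{-3}$ in absolute value. Its absolute row and column sums, and hence its spectral norm, are at most $C/R$. Choose the constant $R$ so that this is at most $\mu/2$. Then $W\Sigma^{-1}W^{-1}$ has spectral norm at most $2/\mu$. Apply it to the unit vector of $o$. Since $\omega_o=1$, the Cauchy--Schwarz inequality gives
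\[
\sum_j|(\Sigma^{-1})_{jo}|\le\frac2\mu\Big(\sum_j\omega_j^{-2}\Big)^{1/2}\le C .
\]
As $\Sigma$ is symmetric, $\|\Sigma^{-1}\|_\infty\le C$, and so $\|D\Theta(0)^{-1}\|_\infty\le C$.

The maps $\Theta$ and $\partial_u\Phi$ are holomorphic and bounded by $C$ on the polydisc of radius $\tau$. Cauchy's estimate along complex lines gives, for $\|\vec h\|_\infty\le\tau/4$,
\[
\begin{aligned}
\|D\Theta(\vec h)-D\Theta(0)\|_\infty&\le C\|\vec h\|_\infty,\\
|\partial_u\Phi(\vec h)-\partial_u\Phi(0)|&\le C\|\vec h\|_\infty .
\end{aligned}
\]
So there is a constant $\tau'\in(0,\tau/4]$ with two properties on the real ball $\|\vec h\|_\infty\le\tau'$. First, $\partial_u\Phi(\vec h)/\partial_u\Phi(0)$ lies in $[0.9,1.1]$. Second, the map
\[
\vec h\mapsto\vec h-D\Theta(0)^{-1}\big(\Theta(\vec h)-\vec\theta\,\big)
\]
has Lipschitz constant at most $1/2$. This map moves the origin by at most $C\sigma$. For a small enough constant $\sigma$, it therefore maps the ball into itself and has a fixed point, at which $\Theta(\vec h)=\vec\theta$. There $h_u=\theta_u/\partial_u\Phi(\vec h)>0$. Thus $\vec h$ describes positive rates that achieve $\vec\theta$ and satisfy the stated bounds. \hfill$\square$

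\end{document}
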